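\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Qual}{\mathtt{Qual}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Coarse Grading in Contests for Crowdsourcing Reviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that crowdsources reviews sees only a coarse grade for each review, and must divide a fixed budget on that basis. We ask how much of the inefficiency of such a contest is caused by the coarseness of the grades. We consider one proposal, grades $0,1,\dots,Q$, effort that is linear in the grade, and a deadline that does not bind. Mechanisms must always have a pure Nash equilibrium. We compare the total quality of the worst one with what the budget could buy at cost, allowing an additive loss that does not grow with the number of reviewers. We show that the best price of anarchy of an anonymous mechanism is
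\[
1+(1+o(1))\sqrt{\frac{2}{\pi Q}}\qquad\text{as }Q\to\infty .
\]
Our mechanism is deterministic, has additive loss $8Q$, and uses the grades themselves as messages. For every $Q\ge 9$ its ratio is below $1.49$. This is less than both the optimal factor $2$ for binary participation and the optimal factor $e/(e-1)$ of truthful procurement in large markets. A ratio of $1+O(1/\sqrt Q)$ remains possible when improving a review may never lower its author's payment. No mechanism, anonymous or not, has ratio below $1+1/(5\sqrt Q)$.
\end{abstract}

\section{Introduction}

Blockchain treasuries pay members of their communities to review funding proposals. The reviewers are pseudonymous, and their promises cannot be enforced, so it is impractical to collect bids and hire the cheapest bidders. A treasury instead announces a rule, waits for the reviews, has them graded, and divides a budget according to the grades. In Cardano's Project Catalyst, as described by Birmpas, Kovalchuk, Lazos and Oliynykov~\cite{BKLO}, an accepted review receives one of just two grades.

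Birmpas et al.\ model this process as a contest in which every reviewer chooses a grade from a finite scale. They compare its pure Nash equilibria with an optimum that knows all costs and pays exactly those costs. For a single proposal, and up to additive terms, they obtain a price of anarchy of $2$ on the scale $\{0,1\}$ and at most $4$ on the scale $\{0,1,\alpha\}$, using versions of proportional sharing.

The scale is itself a design decision, and refining it takes work from those who grade. It is therefore natural to ask \emph{how much a designer can gain from a finer scale}. Known results suggest that the gain is limited. Proportional sharing loses a factor of $2$ however fine the scale is (Remark~\ref{rem:prop}). Even a truthful auction, with unrestricted bids and perfectly divisible work, loses a factor of $e/(e-1)$ in large markets~\cite{AGN}. In both cases, skilled agents are paid far more than their costs.

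We show that at pure equilibria this entire constant-factor loss can be removed by refining the scale, provided that the deadline does not bind. A review that falls slightly short of the top grade is almost as useful as a perfect one, and the size of the shortfall can tell the mechanism what the review cost.

\subsection{Contributions}

We consider a single proposal, the scale $\{0,\dots,Q\}$, linear effort, and a slack deadline. A mechanism has \emph{ratio} $\rho$ if it always has a pure Nash equilibrium, and the optimal quality is at most $\rho$ times the quality of any such equilibrium, plus a term that is independent of the agents. In this setting we prove the following.

\begin{itemize}
\item For $Q\ge5$, an explicit deterministic and anonymous mechanism has ratio $1+\sqrt{2/(\pi Q)}+O(1/Q)$ with additive loss $8Q$. Its ratio is below $1.49$ for all $Q\ge9$ (Theorems~\ref{thm:exist} and~\ref{thm:upper}).
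\item For $Q\ge7$, a variant in which each payment is nondecreasing in the agent's own grade has ratio $1+\sqrt{8/Q}+O(1/Q)$, with the same additive loss (Theorem~\ref{thm:mono}).
\item The constant $\sqrt{2/\pi}$ is optimal among anonymous mechanisms (Theorem~\ref{thm:anon}).
\item Every mechanism, including those that use identities, has ratio at least $1+1/(5\sqrt Q)$ for all $Q$, and at least $1+(e^{-1/2}-o(1))/\sqrt Q$ as $Q\to\infty$ (Theorem~\ref{thm:all}).
\end{itemize}

Thus $(2/\pi+o(1))/\eps^2$ equally spaced grades are necessary and sufficient for an anonymous mechanism to have ratio $1+\eps$. Some assumption on the deadline is needed: if it can be arbitrarily tight, then no value of $Q$ allows a ratio below $3/2$ (Proposition~\ref{prop:deadline}).

As in~\cite{BKLO}, our guarantees concern pure equilibria, in which agents respond to each other's actual choices. The mechanisms rely heavily on this coordination. We make no claim about mixed equilibria, incomplete information among the agents, or learning dynamics.

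\subsection{Related Work}

The model and the benchmark come from Birmpas et al.~\cite{BKLO}, who also add a reserve to the denominator of the proportional rule, as we do. Their results allow any deadline. Mavronicolas and Spirakis~\cite{MS} study the existence and computation of pure equilibria for general scales and payment functions. The closest efficiency results are those of Anagnostides et al.~\cite{Comp}. For binary participation and monotone submodular values, they obtain a price of anarchy of $2+o(1)$ in large markets, even for coarse correlated equilibria. They prove that no deterministic cost-oblivious rule beats $2$ at pure equilibria, even for additive values. They also give logarithmic bounds for agents with combinatorial actions. The lower bounds there arise from a single agent, whose contribution our additive term absorbs.

Budget feasible mechanism design, introduced by Singer~\cite{Singer}, uses the same benchmark but collects bids. Anari, Goel and Nikzad~\cite{AGN} show that $e/(e-1)$ is the optimal factor of truthful mechanisms for additive values in large markets, including with divisible items. Amanatidis et al.~\cite{AKMST} consider several levels of service. De Keijzer et al.~\cite{KSTV} relax truthfulness to non-obvious manipulability, and obtain factor $2$ deterministically and $1+\eps$ with randomization. Our bounds are consistent with~\cite{AGN} because Nash equilibrium does not require dominant strategies.

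Several of our ideas come from implementation theory. Removing a bad equilibrium by an offer that only a misrepresented agent would take is due to Maskin~\cite{Maskin}, as is the monotonicity argument behind Lemma~\ref{lem:box}. Modular arithmetic on messages is a familiar device there; see Jackson~\cite{Jackson} for a critique. Virtual implementation~\cite{Matsushima,AS} shows that slightly distorting outcomes greatly enlarges what can be implemented. These constructions use rich and costless messages. Our agents have no messages apart from their work, and have only $Q+1$ actions however many of them there are. Segal~\cite{Segal} relates the message space of Nash implementation to that of verification, and Blumrosen, Nisan and Segal~\cite{BNS} study auctions with few possible bids. Our proof of Theorem~\ref{thm:all} is a covering argument of the kind used in verification lower bounds and in rate-distortion theory~\cite{Shannon}.

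\section{Preliminaries}

There are $n$ agents and one proposal with budget $\beta>0$. Agent $i$ has a skill parameter $s_i>0$, which is her cost per unit of quality. She chooses a grade $q_i\in\{0,\dots,Q\}$ at cost $s_iq_i$. This is the effort function $f(q)=q$ of~\cite{BKLO}. She \emph{participates} if $q_i>0$.

A \emph{mechanism} specifies, for every $n$ and every profile $\bq$, payments $p_i(\bq)\ge0$ with $\sum_ip_i(\bq)\le\beta$. It does not see the skills. It is \emph{anonymous} if permuting the grades permutes the payments in the same way, and \emph{monotone} if $p_i(q_i,\bq_{-i})$ is nondecreasing in $q_i$. The utility of agent $i$ is $p_i(\bq)-s_iq_i$. By an \emph{equilibrium} we always mean a pure Nash equilibrium.

The model of~\cite{BKLO} also has a deadline $T$, which imposes $s_iq_i\le T$. Except in Section~\ref{sec:deadline}, we assume that the deadline is \emph{slack}, meaning $T\ge\beta$. A review that misses such a deadline costs more than the whole budget. It is neither a best response nor affordable for the optimum, so the constraint can be ignored. It can equally be ignored on instances with $Qs_i\le T$ for all $i$.

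\subsection{Objective and Price of Anarchy}

The quality of a profile and the optimal quality are
\[
\Qual(\bq)=\sum_iq_i,\qquad
\OPT(\bs)=\max\Big\{\Qual(\bq):\sum_is_iq_i\le\beta\Big\}.
\]

\begin{definition}\label{def:ratio}
A mechanism has \emph{ratio} $\rho\ge1$ with \emph{additive loss} $A$ if, for every $n$ and every $\bs$, an equilibrium exists and every equilibrium $\bq$ satisfies
\[
\OPT(\bs)\le\rho\cdot\Qual(\bq)+A .
\]
Here $A$ may depend on $Q$, but not on $n$ or $\bs$. We write $\rho^{\mathrm{all}}(Q)$ for the infimum of the ratios of all mechanisms, and $\rho^{\mathrm{an}}(Q)$ for the infimum over anonymous ones.
\end{definition}

Multiplying all skills, all payments, $\beta$ and $T$ by the same number changes nothing. In the lower bounds we use this to choose a convenient unit of money for each $n$.

\begin{remark}\label{rem:prop}
The proportional rule $p_i=\beta q_i/\Qual(\bq)$ has no ratio below $2$, whatever $Q$ is. Take $N\ge2$ agents with a sufficiently small skill parameter, and $N$ agents with parameter $\beta/(NQ)$. It is an equilibrium for the first group to choose $Q$ and the second to choose $0$. The quality is $NQ$, while the optimum is $2NQ-1$.
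\end{remark}

\subsection{The Checksum Mechanism}

The mechanism gives the grades three roles. Each \emph{working grade} stands for an interval of skills, and is paid just enough for the most expensive skill in that interval. \emph{Check grades} are used by at most two agents to complete a checksum, so that nobody can move to a better-paid working grade unnoticed. The top grade $Q$ is a \emph{challenge}. It is profitable exactly for an agent who is cheaper than her grade indicates.

\begin{definition}
A \emph{schedule} consists of
\begin{itemize}
\item a positive integer $M\le Q$;
\item a partition of $\{Q-M+1,\dots,Q-1\}$ into a set $H$ of $\lfloor M/2\rfloor+1$ consecutive check grades and a nonempty set $K$ of working grades;
\item nonempty intervals $[a_k,b_k]$, for $k\in K$, whose union is $[0,1]$.
\end{itemize}
\end{definition}

Set $[a_k,b_k]=[0,1]$ for $k\in H$, and set $a_0=1$. The \emph{weight} of a grade $k\in H\cup K$ is $w_k=kb_k\le Q$. All other grades have weight $0$. For a profile $\bq$, define
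\[
W(\bq)=\sum_iw_{q_i},\qquad
\lambda^+(\bq)=\frac{\beta}{W(\bq)+Q},\qquad
\lambda^-(\bq)=\frac{\beta}{W(\bq)+6Q}.
\]

The \emph{label} of a grade is $\ell(q)=\max\{q-Q+M,0\}$. Thus $\ell$ is a bijection from $\{0\}\cup H\cup K$ to $\{0,\dots,M-1\}$. Let $g=\min H$. A profile is \emph{balanced} if all its grades lie in $\{0\}\cup H\cup K$, at most two agents have a grade in $H$, and
\[
\sum_i\ell(q_i)\equiv\ell(g)\pmod M .
\]
Given $\bq_{-i}$, at most one grade $k$ makes $(k,\bq_{-i})$ balanced. If there is one, we call it the \emph{target} of agent $i$.

An agent without a target is paid nothing. If agent $i$ has target $k$, write $\bq'=(k,\bq_{-i})$. The \emph{checksum mechanism} pays her
\begin{equation}\label{eq:pay}
p_i(\bq)=
\begin{cases}
w_k\lambda^+(\bq') & \text{if }q_i=k,\\
w_k\lambda^+(\bq')+(Q-k)\,a_k\lambda^-(\bq') & \text{if }q_i=Q,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
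On balanced profiles this is proportional sharing with weights $w_k$ and a reserve $Q$.

If the schedule satisfies $w_0\le w_1\le\dots\le w_{Q-1}$, we also define a \emph{monotone version}. It differs from~\eqref{eq:pay} only in paying $w_k\lambda^+(\bq')$ for every $q_i$ with $k\le q_i<Q$. Since $k$ and $\bq'$ do not depend on $q_i$, this version is indeed monotone. Both versions are deterministic and anonymous, and neither uses $n$.

\begin{lemma}\label{lem:budget}
Both versions pay at most $\beta$ in total at every profile.
\end{lemma}
\begin{proof}
If some agent chooses $Q$, then no other agent has a target. Her own payment is at most $Q\lambda^+(\bq')\le\beta$.

Suppose that nobody chooses $Q$. An agent who is paid has a target $k$ with $w_k\le w_{q_i}$. Writing $W_{-i}=\sum_{j\ne i}w_{q_j}$, her payment is
\[
\frac{\beta w_k}{W_{-i}+w_k+Q}\le\frac{\beta w_{q_i}}{W_{-i}+w_{q_i}+Q}=\frac{\beta w_{q_i}}{W(\bq)+Q}.
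\]
These bounds sum to less than $\beta$.
\end{proof}

\section{Fine Scales: Upper Bounds}

\subsection{Existence of Pure Nash Equilibria}

We first describe all equilibria, and then show that there always is one.

\begin{lemma}\label{lem:char}
In either version, the zero profile is an equilibrium if and only if $s_i\ge\beta/(g+Q)$ for all $i$. A nonzero profile $\bq$ is an equilibrium if and only if it is balanced and
\begin{equation}\label{eq:char}
s_i\ge a_{q_i}\lambda^-(\bq)\ \text{ for every agent},\qquad
s_i\le b_{q_i}\lambda^+(\bq)\ \text{ for every participant}.
\end{equation}
\end{lemma}
\begin{proof}
An agent whose opponents all choose $0$ has target $g$, which pays $g\beta/(g+Q)$. Lower grades pay nothing. Higher grades pay no more than $g$ does, because $a_g=0$. This proves the first statement.

Next, let $\bq$ be nonzero and unbalanced. We find a profitable deviation in each case.
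\begin{itemize}
\item Some agent has $0<q_i<Q$. This grade is not her target. Either she is paid nothing and prefers $0$, or, in the monotone version, she gets the same payment by moving down to her target.
\item At least two agents choose $Q$. They have no targets and prefer $0$.
\item There is a single participant, and she chooses $Q$. She gets the same payment at grade $g<Q$.
\end{itemize}

Finally, let $\bq$ be balanced, so that each agent's target is her own grade $k=q_i$. Any grade outside $\{0,k,Q\}$ is worse than $0$ or worse than $k$. Moving to $Q$ changes her utility by $(Q-k)(a_k\lambda^-(\bq)-s_i)$. If $k>0$, moving to $0$ changes it by $k(s_i-b_k\lambda^+(\bq))$. These changes are all nonpositive exactly when~\eqref{eq:char} holds.
\end{proof}

\begin{theorem}\label{thm:exist}
Suppose that the deadline is slack. For every schedule and every skill vector, the checksum mechanism has a pure Nash equilibrium. So does its monotone version, whenever it is defined.
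\end{theorem}
\begin{proof}
Say that a profile $\br\in(\{0\}\cup K)^n$ \emph{fits} a price $\lambda>0$ if $s_i\ge\lambda$ whenever $r_i=0$, and $a_{r_i}\lambda\le s_i\le b_{r_i}\lambda$ otherwise. Every price has a fitting profile, because the intervals cover $[0,1]$. Let
\[
\lambda^*=\sup\big\{\lambda>0:\text{some }\br\text{ fits }\lambda\text{ and has }W(\br)+3Q\le\beta/\lambda\big\}.
\]
The set contains all small prices, as the zero profile shows, and it is bounded by $\beta/(3Q)$.

There are finitely many profiles, and fitting is a closed condition on $\lambda$. Taking a limit within the set, we get a profile $\br'$ that fits $\lambda^*$ and has $W(\br')+3Q\le\beta/\lambda^*$. Taking a limit from above, we get a profile $\br''$ that fits $\lambda^*$ and has $W(\br'')+3Q\ge\beta/\lambda^*$. Change $\br'$ into $\br''$ one coordinate at a time. Each intermediate profile fits $\lambda^*$, and each step changes $W$ by at most $Q$. Hence some $\br$ that fits $\lambda^*$ satisfies
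\begin{equation}\label{eq:clear}
W(\br)+3Q\le\beta/\lambda^*\le W(\br)+4Q .
\end{equation}

\paragraph{Case 1: $\br\neq\mathbf 0$.}
If $\br$ has one participant, change her grade to $g$. Otherwise, choose two participants and give them check grades that make the profile balanced. This is possible because the sums of two labels from $H$ form $2|H|-1\ge M$ consecutive integers. In both cases we obtain a balanced profile $\bq$ with $|W(\bq)-W(\br)|\le2Q$. By~\eqref{eq:clear},
\[
\lambda^-(\bq)\le\lambda^*\le\lambda^+(\bq).
\]
The unchanged agents satisfy~\eqref{eq:char} because $\br$ fits $\lambda^*$. The changed agents satisfy it because they have $s_i\le\lambda^*$ and their new interval is $[0,1]$. So $\bq$ is an equilibrium.

\paragraph{Case 2: $\br=\mathbf 0$.}
Now every agent has $s_i\ge\lambda^*\ge\beta/(4Q)$. If the zero profile is not an equilibrium, some agent has $s_i<\beta/(g+Q)$. Let her choose $g$, and let everyone else choose $0$. This profile is balanced, with $\lambda^+=\beta/(g+Q)$ and $\lambda^-<\beta/(4Q)$. It satisfies~\eqref{eq:char}.
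\end{proof}

\subsection{Quality Approximation Guarantees}

At an equilibrium nobody wants to challenge. This gives a lower bound on every agent's cost, and so an upper bound on the optimum.

\begin{lemma}\label{lem:ratio}
Either version has additive loss $8Q$ and ratio
\[
\rho=\max_{k\in K}\Big(b_k+\frac{Q}{k}(1-a_k)\Big).
\]
\end{lemma}
\begin{proof}
Note that $\rho\ge1$, since $b_k\ge a_k$ and $k<Q$. Equilibria exist by Theorem~\ref{thm:exist}. If the zero profile is one, then Lemma~\ref{lem:char} gives $\OPT\le g+Q\le2Q$.

Let $\bq$ be any other equilibrium, put $\lambda=\lambda^-(\bq)$, and let $\bq^*$ be optimal. By~\eqref{eq:char}, we have $1-s_i/\lambda\le1-a_{q_i}$, and the right side is nonnegative. Therefore
\begin{align*}
\OPT&=\sum_i\frac{s_iq_i^*}{\lambda}+\sum_iq_i^*\Big(1-\frac{s_i}{\lambda}\Big)
\le\frac\beta\lambda+Q\sum_i(1-a_{q_i})\\
&=6Q+\sum_i\big(w_{q_i}+Q(1-a_{q_i})\big).
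\end{align*}
The summand is $0$ when $q_i=0$, and at most $\rho q_i$ when $q_i\in K$. For the at most two agents with $q_i\in H$, it equals $q_i+Q\le\rho q_i+Q$.
\end{proof}

With $t$ working grades near the top, intervals of length $1/t$ waste about $1/t$ on overpayment, while using grades below $Q$ wastes about $t/Q$. This explains the order $1/\sqrt Q$. To obtain the right constant, we equalize the terms in Lemma~\ref{lem:ratio}. Define
\[
R_Q=\sum_{d=1}^{\lceil Q/2\rceil-2}\ \prod_{j=1}^{d}\Big(1-\frac jQ\Big).
\]

\begin{theorem}\label{thm:upper}
For $Q\ge5$ and a slack deadline, there is a deterministic anonymous mechanism with additive loss $8Q$ and ratio
\[
1+\frac1{R_Q}=1+\sqrt{\frac{2}{\pi Q}}+O\Big(\frac1Q\Big).
\]
For every $Q\ge9$, this ratio is at most $739/496<1.49$.
\end{theorem}
\begin{proof}
Let $M=Q$ and $\kappa=\lfloor Q/2\rfloor+2$. Take $H=\{1,\dots,\kappa-1\}$ and $K=\{\kappa,\dots,Q-1\}$. Define
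\[
v_\kappa=0,\qquad v_{k+1}=\frac kQ\Big(v_k+\frac1{R_Q}\Big)\quad(k\in K).
\]
This sequence is increasing: $v_{\kappa+1}>0$, and $v_k>v_{k-1}$ implies $v_{k+1}>v_k$. Unrolling the recurrence gives
\[
v_Q=\frac1{R_Q}\sum_{k=\kappa}^{Q-1}\prod_{j=k}^{Q-1}\frac jQ=1 .
\]
So the intervals $[a_k,b_k]=[1-v_{k+1},1-v_k]$ cover $[0,1]$ and define a schedule. For every $k\in K$,
\[
b_k+\frac Qk(1-a_k)=1-v_k+\frac Qkv_{k+1}=1+\frac1{R_Q}.
\]
Lemma~\ref{lem:ratio} now gives the ratio.

For the asymptotics, we use the classical estimate for Ramanujan's function~\cite{FGKP}:
\[
\sum_{d=0}^{Q-1}\prod_{j=1}^d\Big(1-\frac jQ\Big)=\sqrt{\frac{\pi Q}{2}}+O(1).
\]
The sum $R_Q$ omits the term $d=0$ and terms with $d\ge Q/2-1$. Each of the latter is at most $e^{-d^2/(2Q)}$. Hence $R_Q=\sqrt{\pi Q/2}+O(1)$.

Finally, both the terms of $R_Q$ and their number are nondecreasing in $Q$, and $R_9=\frac89+\frac{56}{81}+\frac{336}{729}=\frac{496}{243}$.
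\end{proof}

\begin{remark}
On the scale $\{0,\dots,9\}$, the check grades are $1,\dots,5$, and the checksum requires the total quality to be $1$ modulo $9$. Grades $8$, $7$ and $6$ stand for the intervals $[0,\frac{181}{496}]$, $[\frac{181}{496},\frac{334}{496}]$ and $[\frac{334}{496},1]$. The ratio is below $1.24$ for $Q=20$ and below $1.09$ for $Q=100$.
\end{remark}

\begin{remark}
Suppose there are $m$ proposals with budget $\beta$ each, skills depend on the proposal, and each agent's total cost is limited by $T\ge m\beta$. Run the mechanism separately on each proposal. Neither a best response nor the optimum costs an agent more than $m\beta$, so the game and the benchmark both split by proposal. The same ratio holds, with additive loss $8Qm$.
\end{remark}

\subsection{The Case of Monotone Payments}

The mechanism of Theorem~\ref{thm:upper} may punish an agent for improving her review. We can avoid this by doubling the leading constant roughly twice. The price is that, among the working grades, the more expensive agents now take the higher ones.

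\begin{theorem}\label{thm:mono}
Let $Q\ge7$ and $t=\lceil\sqrt{Q/2}\,\rceil$. For a slack deadline, there is a deterministic, anonymous and monotone mechanism with additive loss $8Q$ and ratio
\[
1+\frac1t+\frac{2t+2}{Q-2t-2}=1+\sqrt{\frac8Q}+O\Big(\frac1Q\Big).
\]
\end{theorem}
\begin{proof}
Let $M=2t+3$. Then $M\le Q$: this is immediate for $Q=7,8,9$, and for $Q\ge10$ we have $M\le\sqrt{2Q}+5\le Q$. Let $K$ be the lowest $t$ grades of $\{Q-2t-2,\dots,Q-1\}$, and let $H$ be the other $t+2$. Give the $r$-th lowest working grade the interval $[(r-1)/t,\,r/t]$.

The weights are nondecreasing on $\{0,\dots,Q-1\}$, so the monotone version is defined. For $k\in K$,
\[
b_k+\frac Qk(1-a_k)=1+(b_k-a_k)+(1-a_k)\frac{Q-k}{k}\le1+\frac1t+\frac{2t+2}{Q-2t-2}.
\]
The result follows from Lemma~\ref{lem:ratio}.
\end{proof}

\section{Coarse Scales: Lower Bounds}

We now show that every mechanism faces the same two losses. Our instances have $N$ \emph{regular} agents with skills in $(0,1]$ and $N'$ \emph{marginal} agents with skill $1$. Sums and products over $i$ in this section range over the regular agents.

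\begin{lemma}\label{lem:box}
Consider a mechanism with ratio $1+\eps$ and additive loss $A$, and an instance as above with $\beta\ge Q\sum_is_i$. Put $V=\beta+Q\sum_i(1-s_i)$. Let $\bq$ be an equilibrium. Suppose that, for each regular agent $i$, the grade $q_i$ is also a best response to $\bq_{-i}$ at skills $l_i$ and $h_i$, where $0<l_i\le s_i\le h_i\le1$. Then
\[
\min\Big\{Q\sum_i\Big[(h_i-l_i)+\frac{Q-q_i}{Q}(1-h_i)\Big],\ \ Q(N+N')-V\Big\}\le\eps V+A+1 .
\]
\end{lemma}
\begin{proof}
Grade $0$ gives nonnegative utility. So regular agent $i$ is paid at least $q_ih_i$, and each marginal agent is paid at least her grade. The budget constraint gives
\begin{equation}\label{eq:qual}
\Qual(\bq)\le\beta+\sum_iq_i(1-h_i)\le V .
\end{equation}

Replace the skill of every regular agent by $l_i$. An agent's incentives depend only on the profile and on her own skill, so $\bq$ is still an equilibrium. In the new instance, we can buy grade $Q$ from every regular agent and spend what remains on marginal agents. Its optimum therefore satisfies
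\[
\OPT'\ge\min\Big\{\beta+Q\sum_i(1-l_i),\ Q(N+N')\Big\}-1 .
\]
By the two inequalities in~\eqref{eq:qual}, the minimum in the statement is at most $\OPT'-\Qual(\bq)+1$. The guarantee of the mechanism bounds this by $\eps\Qual(\bq)+A+1\le\eps V+A+1$.
\end{proof}

\subsection{Anonymous Mechanisms: The Exact Constant}

An anonymous mechanism cannot distinguish agents who choose the same grade. We construct a distribution of skills that is costly to divide among the grades, even if the parts are not intervals or are not ordered by skill.

Let $c=\sqrt{2/\pi}$. For $x\ge0$, define
\[
U(x)=c\int_0^\infty e^{-xt-t^2/2}\,dt,\qquad D(x)=-U'(x),\qquad
\psi(x)=\exp\Big(-\frac12\int_0^x\frac{U(y)}{D(y)}\,dy\Big).
\]
The function $U$ is a multiple of the Gaussian Mills ratio. It is a decreasing bijection from $[0,\infty)$ to $(0,1]$.

\begin{lemma}\label{lem:mills}
We have $0<D\le c$, and $Z=\int_0^\infty\psi(x)^2/D(x)\,dx$ is finite. Moreover, for all $x,y\ge0$,
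\begin{equation}\label{eq:key}
y\,U(x)+2D(x)\frac{\psi(y)}{\psi(x)}\ge c+D(x).
\end{equation}
\end{lemma}
\begin{proof}
Clearly $D(x)=c\int_0^\infty te^{-xt-t^2/2}dt>0$. Since $\int_0^\infty(x+t)e^{-xt-t^2/2}dt=1$, we have
\begin{equation}\label{eq:ode}
xU(x)+D(x)=c,
\end{equation}
and so $D\le c$.

Let $Y_x$ be a positive random variable with density proportional to $e^{-xt-t^2/2}$. Its mean is $\mu(x)=D(x)/U(x)$. Differentiation gives $\mu'(x)=-\operatorname{Var}Y_x$, so $\mu$ is decreasing. Integration by parts gives $\mathbb E Y_x^2=1-x\mu(x)\le1$. Conditional on $Y_x>y$, the variable $Y_x-y$ has the law of $Y_{x+y}$. Hence
\[
\mathbb EY_x^2=2\int_0^\infty\Pr[Y_x>y]\,\mu(x+y)\,dy\le2\mu(x)^2 .
\]
It follows that $\operatorname{Var}Y_x\le\frac12\mathbb EY_x^2\le\frac12$. Now
\[
\psi'=-\frac{\psi}{2\mu},\qquad \psi''=\frac{\psi\,(1+2\mu')}{4\mu^2}\ge0 .
\]
So $\psi$ is convex, and its tangent at $x$ gives $\psi(y)/\psi(x)\ge1-(y-x)U(x)/(2D(x))$. The left side of~\eqref{eq:key} is therefore at least $xU(x)+2D(x)$, which equals $c+D(x)$ by~\eqref{eq:ode}.

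Finally, $\mathbb EY_x^2>0$ implies $1/\mu(x)>x$, so $\psi(x)^2\le e^{-x^2/2}$. Also $D(x)\ge c\int_0^1te^{-x-1/2}dt=\frac c2e^{-x-1/2}$. Thus $Z<\infty$.
\end{proof}

\begin{theorem}\label{thm:anon}
For a slack deadline, $\displaystyle\lim_{Q\to\infty}\sqrt Q\,\big(\rho^{\mathrm{an}}(Q)-1\big)=\sqrt{2/\pi}$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, define $\varphi$ on $(0,1]$ by
\[
\varphi(U(x))=\frac{\psi(x)^2}{Z\,D(x)^2}.
\]
This function is positive and continuous. The substitution $z=U(x)$ shows that it is a probability density.

Fix $X>0$ and $\eta\in(0,1)$. Let $Q$ be large enough that $2/\sqrt Q\le\eta U(X)$, and that
\begin{equation}\label{eq:cont}
(1-\eta)\varphi(z')\le\varphi(z)\quad\text{for all }z,z'\in[U(X),1]\text{ with }|z-z'|\le2/\sqrt Q .
\end{equation}
Consider any anonymous mechanism with ratio $1+\eps$ and additive loss $A$.

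\paragraph{The instance.}
For $i=1,\dots,N$, let $z_i$ be the $(i-\frac12)/N$ quantile of $\varphi$. An interval $I$ contains at most $N\int_I\varphi+1$ of these points. Put $s_i=1-z_i$ and $x_i=U^{-1}(z_i)$. Take $N'=N$ and $\beta=Q\sum_is_i$, so that $V=QN$.

Fix an equilibrium. For $j=0,\dots,Q$, let $C_j$ be the set of regular agents with grade $Q-j$, and put $y_j=j/\sqrt Q$. If $C_j$ is nonempty, let $l^j$ and $h^j$ be its least and greatest skills, and define
\[
\Lambda_j=\sqrt Q\,(h^j-l^j)+y_j(1-h^j).
\]
By anonymity, all members of $C_j$ are offered the same payment for each grade. So $Q-j$ is a best response for each of them at both $l^j$ and $h^j$, and Lemma~\ref{lem:box} applies. The first term of its minimum is at most $QN$, and the second equals $QN$. Therefore
\begin{equation}\label{eq:avg}
\frac1N\sum_j|C_j|\Lambda_j\le\eps\sqrt Q+\frac{A+1}{N}.
\end{equation}

\paragraph{A bound for each agent.}
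Let $C_j'=\{i\in C_j:x_i\le X\}$ and $\nu_j=\sqrt Q\,|C_j'|/N$. Call $j$ \emph{large} if $|C_j'|\ge1/\eta$. We claim that, for every large $j$ and every $i\in C_j'$,
\begin{equation}\label{eq:claim}
\Lambda_j+\frac{\psi(y_j)^2}{Z\nu_j}\ge(1-\eta)^2\big(c+D(x_i)\big).
\end{equation}
If $\Lambda_j\ge2$, this holds because $c+D\le2c<2$. Otherwise $h^j-l^j<2/\sqrt Q$, and so
\[
1-h^j\ge z_i-2/\sqrt Q\ge(1-\eta)U(x_i).
\]
The points $z_{i'}$ with $i'\in C_j'$ span an interval inside $[U(X),1]$ of length at most $h^j-l^j$. By~\eqref{eq:cont},
\[
(1-\eta)|C_j'|\le|C_j'|-1\le N(h^j-l^j)\frac{\varphi(z_i)}{1-\eta}.
\]
Hence the left side of~\eqref{eq:claim} is at least $(1-\eta)^2$ times
\[
y_jU(x_i)+\frac{\nu_j}{\varphi(z_i)}+\frac{\psi(y_j)^2}{Z\nu_j}
\ \ge\ y_jU(x_i)+\frac{2\psi(y_j)}{\sqrt{Z\varphi(z_i)}}
\ =\ y_jU(x_i)+2D(x_i)\frac{\psi(y_j)}{\psi(x_i)},
\]
where we used the inequality of arithmetic and geometric means. The claim now follows from~\eqref{eq:key}.

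\paragraph{Summing over the agents.}
Sum~\eqref{eq:claim} over all large $j$ and all $i\in C_j'$, and divide by $N$. The terms $\Lambda_j$ are bounded by~\eqref{eq:avg}. Since $\psi$ decreases from $\psi(0)=1$, the other terms on the left contribute at most
\[
\frac1{Z\sqrt Q}\sum_{j\ge0}\psi\big(j/\sqrt Q\big)^2\le\frac1Z\Big(\frac1{\sqrt Q}+\int_0^\infty\psi^2\Big).
\]
The sum omits at most $(Q+1)/\eta$ agents with $x_i\le X$. As $N\to\infty$, the empirical distribution of the $x_i$ converges to the distribution with density $\psi^2/(ZD)$. We obtain
\[
\eps\sqrt Q+\frac1Z\Big(\frac1{\sqrt Q}+\int_0^\infty\psi^2\Big)\ge\frac{(1-\eta)^2}{Z}\int_0^X\Big(\frac{c\,\psi^2}{D}+\psi^2\Big).
\]
This holds for every anonymous mechanism, so it also holds with $\eps=\rho^{\mathrm{an}}(Q)-1$. Let $Q\to\infty$, and then let $\eta\to0$ and $X\to\infty$. The integrals of $\psi^2$ cancel, leaving $\liminf_Q\sqrt Q\,(\rho^{\mathrm{an}}(Q)-1)\ge c$.
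\end{proof}

\subsection{Mechanisms That Use Identities}

Without anonymity, one agent's grade may carry information about another agent's skill, and the preceding argument fails. We count instead. A good profile can be an equilibrium only on a small set of skill vectors, and there are few good profiles.

\begin{theorem}\label{thm:all}
For a slack deadline and any $Q\ge1$, every mechanism with ratio $1+\eps>1$ satisfies
\begin{equation}\label{eq:count}
e\,\eps\,(1+\eps Q)\,(Q+1)^{2\eps}\ge1 .
\end{equation}
Consequently, $\rho^{\mathrm{all}}(Q)\ge1+\frac1{5\sqrt Q}$ for every $Q$, and $\rho^{\mathrm{all}}(Q)\ge1+\frac{e^{-1/2}-o(1)}{\sqrt Q}$ as $Q\to\infty$.
\end{theorem}
\begin{proof}
Take $N'=\lceil2\eps N\rceil$ and $\beta=QN/4$. Let the regular skills range over
\[
S=\Big\{\bs\in(0,\tfrac12]^N:\ \tfrac N4-\sqrt N\le\sum_is_i\le\tfrac N4\Big\}.
\]
For a uniform point of $(0,\frac12]^N$, the sum is symmetric about $N/4$ and has variance $N/48$. By Chebyshev's inequality, $S$ has volume at least $2^{-N}/3$. On $S$ we have $QN\le V\le QN+Q\sqrt N$. Thus, for large $N$,
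\[
Q(N+N')-V\ge2\eps QN-Q\sqrt N>\eps V+A+1 ,
\]
and Lemma~\ref{lem:box} bounds the first term of its minimum.

Let $\bq$ be an equilibrium for some point of $S$. Utilities are affine in the skill, so the skills in $(0,\frac12]$ at which $q_i$ is a best response to $\bq_{-i}$ form an interval. Let $\delta_i$ be its length. The points of $S$ at which $\bq$ is an equilibrium lie in a box of volume $\prod_i\delta_i$. Apply Lemma~\ref{lem:box} with $l_i$ and $h_i$ tending to the endpoints of these intervals. Since $1-h_i\ge\frac12$,
\[
\sum_i\Big(\delta_i+\frac{Q-q_i}{2Q}\Big)\le\eps N+\eps\sqrt N+A+1 .
\]
Multiply by $2/\eps$, exponentiate, and use $\delta e^{-2\delta/\eps}\le\eps/(2e)$. This gives, uniformly in $\bq$,
\[
\prod_i\delta_i\le e^{2N+o(N)}\prod_i\delta_i\,e^{-2\delta_i/\eps}\,e^{-(Q-q_i)/(\eps Q)}
\le e^{o(N)}\Big(\frac{e\eps}{2}\Big)^N\prod_ie^{-(Q-q_i)/(\eps Q)} .
\]

Every point of $S$ has an equilibrium, so these boxes cover $S$. The marginal agents have $(Q+1)^{N'}$ profiles, and $\sum_{j\ge0}e^{-j/(\eps Q)}\le1+\eps Q$. Summing the volumes, we get
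\[
\frac{2^{-N}}3\le e^{o(N)}\,(Q+1)^{N'}\Big(\frac{e\eps}2(1+\eps Q)\Big)^N .
\]
Taking $N$-th roots and letting $N\to\infty$ proves~\eqref{eq:count}.

The left side of~\eqref{eq:count} increases with $\eps$. At $\eps=\gamma/\sqrt Q$ it equals
\[
e\Big(\frac\gamma{\sqrt Q}+\gamma^2\Big)\exp\Big(\frac{2\gamma\ln(Q+1)}{\sqrt Q}\Big).
\]
For $\gamma=1/5$ this is at most $\frac6{25}e^{7/5}<1$, because $\ln(Q+1)\le\sqrt Q$. For fixed $\gamma$ it tends to $e\gamma^2$ as $Q\to\infty$. Both consequences follow.
\end{proof}

\subsection{The Role of the Deadline}\label{sec:deadline}

A tight deadline can put all but the lowest grades out of reach. Refining the scale then has little effect.

\begin{proposition}\label{prop:deadline}
Fix any $Q\ge1$, and impose the deadline on both the agents and the optimum. Suppose that for every $T>0$ some mechanism has ratio $\rho$ with additive loss $A$, where $\rho$ and $A$ do not depend on $T$. Then $\rho\ge3/2$.
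\end{proposition}
\begin{proof}
Let $T=\beta/N$, and take $2N$ agents with skill $T$. Only grades $0$ and $1$ are feasible. An equilibrium has $x\le N$ participants, since each is paid at least $T$.

Lower the skills of the participants to $\theta T$, where $\frac12<\theta<1$. Their feasible grades do not change, and the profile remains an equilibrium. The optimum is now at least $x+\lfloor N-\theta x\rfloor$. Hence
\[
N-1-A\le(\rho-1+\theta)x\le(\rho-1+\theta)N .
\]
Letting $N\to\infty$ gives $\rho\ge2-\theta$. Now let $\theta\to\frac12$.
\end{proof}

\section{Conclusion and Future Directions}

With linear effort and a slack deadline, the best pure price of anarchy on the scale $\{0,\dots,Q\}$ is $1+\Theta(1/\sqrt Q)$, up to an additive loss. For anonymous mechanisms the leading constant is $\sqrt{2/\pi}\approx0.798$.

Several questions remain open. For mechanisms that use identities, we only place the constant between $e^{-1/2}\approx0.607$ and $\sqrt{2/\pi}$. For anonymous monotone mechanisms, it lies between $\sqrt{2/\pi}$ and $\sqrt8$. Our construction needs $Q\ge5$, so it says nothing about the scale $\{0,1,\alpha\}$. We also do not know whether the ratio can approach $1$ for parallel contests whose shared deadline binds but allows each agent many reviews. Finally, a single mistake breaks a checksum. It would be valuable to know how many grades are needed if the guarantee must survive noisy grading or hold at mixed equilibria.

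\begin{thebibliography}{99}

\bibitem{AS} D.~Abreu and A.~Sen. Virtual implementation in Nash equilibrium. \emph{Econometrica}, 59(4):997--1021, 1991.

\bibitem{AKMST} G.~Amanatidis, S.~Klumper, E.~Markakis, G.~Sch\"afer, and A.~Tsikiridis. Partial allocations in budget-feasible mechanism design: Bridging multiple levels of service and divisible agents. arXiv:2307.07385, 2023.

\bibitem{Comp} I.~Anagnostides, K.~Bhawalkar, C.~Liaw, A.~Mehta, R.~Paes Leme, Y.~Teng, G.~Velegkas, and W.~Zheng. Compensation design. arXiv:2607.14438, 2026.

\bibitem{AGN} N.~Anari, G.~Goel, and A.~Nikzad. Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In \emph{FOCS}, pages 266--275, 2014.

\bibitem{BKLO} G.~Birmpas, L.~Kovalchuk, P.~Lazos, and R.~Oliynykov. Parallel contests for crowdsourcing reviews: Existence and quality of equilibria. In \emph{AFT}, pages 268--280, 2022. We refer to the revised version, arXiv:2202.04064.

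\bibitem{BNS} L.~Blumrosen, N.~Nisan, and I.~Segal. Auctions with severely bounded communication. \emph{Journal of Artificial Intelligence Research}, 28:233--266, 2007.

\bibitem{KSTV} B.~de Keijzer, G.~Sch\"afer, A.~Tsikiridis, and C.~Ventre. The effectiveness of golden tickets and wooden spoons for budget-feasible mechanisms. arXiv:2502.12306, 2025.

\bibitem{FGKP} P.~Flajolet, P.~J. Grabner, P.~Kirschenhofer, and H.~Prodinger. On Ramanujan's $Q$-function. \emph{Journal of Computational and Applied Mathematics}, 58(1):103--116, 1995.

\bibitem{Jackson} M.~O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies}, 59(4):757--775, 1992.

\bibitem{Maskin} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66(1):23--38, 1999.

\bibitem{Matsushima} H.~Matsushima. A new approach to the implementation problem. \emph{Journal of Economic Theory}, 45(1):128--144, 1988.

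\bibitem{MS} M.~Mavronicolas and P.~G. Spirakis. The contest game for crowdsourcing reviews. arXiv:2302.14701, 2023.

\bibitem{Segal} I.~R. Segal. Nash implementation with little communication. \emph{Theoretical Economics}, 5(1):51--71, 2010.

\bibitem{Shannon} C.~E. Shannon. Coding theorems for a discrete source with a fidelity criterion. \emph{IRE National Convention Record}, part 4, pages 142--163, 1959.

\bibitem{Singer} Y.~Singer. Budget feasible mechanisms. In \emph{FOCS}, pages 765--774, 2010.

\end{thebibliography}
\end{document}
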